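\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Which periods survive the folding of a binary time series?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_1,\ldots,Y_n$ be independent binary variables whose success probabilities have an unknown period $r$, and suppose that only their sums over the residue classes modulo $d$ are retained. For fixed $d$, Fisher's test applied to these sums is known to be powerless when $r$ and $d$ are coprime. We show that, if $d$ and $n/d$ grow, the sums reveal every period up to a constant multiple of $\sqrt{nd}$, except for the proper multiples of $d$. Our test looks for periodogram ordinates which are too small, and it attains the optimal separation rate. For weak signals we also find the sharp constant beyond which no test succeeds. It equals $1/\sqrt2$ for even $d$, $(3/4)^{1/4}$ for prime $d\ll n^{1/3}$, and $2/\sqrt\pi$ for prime $d\gg n^{1/3}$.
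\end{abstract}

\section{Introduction}

Two classical tools in the search for a cycle are the periodogram and folding. For $x\in\R^d$ and $\om_j=2\pi j/d$, the periodogram is
\[
I_x(\om_j)=|\hat x(\om_j)|^2,\qquad \hat x(\om_j)=\frac1{\sqrt d}\sum_{\ell=1}^d x_\ell e^{-\ii\ell\om_j},
\]
and the test of \cite{fisher} rejects white noise if one ordinate carries too large a share of the total. Folding a series $Y_1,\ldots,Y_n$ of length $n=md$ means writing it in rows of length $d$ and keeping the column sums
\[
S_i=\sum_{k=0}^{m-1}Y_{i+kd},\qquad i=1,\ldots,d.
\]

We consider independent $Y_\ell\in\{0,1\}$ with $p_\ell=\P(Y_\ell=1)\in(0,1)$. The null hypothesis is that the $p_\ell$ are constant, and the alternative is that they have some period $r\ge2$. For this problem \cite{sv}, building on a test by \cite{coakley} for known $r$, combine the two tools and apply Fisher's statistic to $S=(S_1,\ldots,S_d)$, with $d$ fixed. If $r$ and $d$ are coprime, the column means are asymptotically equal, and their Theorem 2.8 shows that the statistic then has the same limit as under the null. They therefore recommend a $d$ with many divisors.

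This leaves open whether the period is lost by the statistic or by the fold. We ask which periods can be detected by \emph{any} test based on $S$, and which $d$ is best in this respect. We know of no earlier work on this question. Minimax results on hidden periodicities, such as those of \cite{cai}, concern the unfolded series. The tests of \cite{kania} do use aggregated binary counts, but their success probabilities are constant within each count.

Our starting point is an old fact from the dispersion theory of Poisson and Lexis; see also \cite{hoeffding}. Probabilities which vary within a column make its sum less variable than a binomial one. Thus a period which averages out of the means leaves a deficit in the variances. Variation between the columns has the opposite effect, however, and the two can cancel exactly, as they do for i.i.d.\ $p_\ell$ (Remark 2.10(a) in \citealp{sv}). The problem is to decide when a \emph{periodic} sequence can achieve this cancellation.

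We find that it can if $r\in\{2d,3d,\ldots\}$, and otherwise only if $r$ is at least of order $\sqrt{nd}$. For weak signals the transition is sharp, and its location is governed by the least prime factor of $d$. In this sense even numbers are the worst choice of $d$ and primes are the best. The optimal test uses weighted sums of periodogram ordinates. These are relatives of the mean square successive difference of \cite{neumann}, which \cite{lafler} applied to phase-ordered data to search for periods.

Section \ref{sec:main} introduces the test and contains our results. Section \ref{sec:fin} illustrates the variance deficit by a finite sample calculation, and Section \ref{sec:proof} gives the proofs.

\section{Main results}\label{sec:main}

An incomplete last row is discarded, so that $n=md$. Indices of columns are read modulo $d$. In all limits both $d\to\infty$ and $m\to\infty$, and $a\ll b$ means $a=o(b)$. We set
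\[
\bar p=\frac1n\sum_{\ell=1}^np_\ell,\qquad V(p)=\frac1n\sum_{\ell=1}^n(p_\ell-\bar p)^2,\qquad \mu_i=\E[S_i]-m\bar p .
\]
Let $\mathcal P_r(\delta)$ be the set of sequences with $p_{\ell+r}=p_\ell$ for all $\ell$ and $V(p)\ge\delta$. The strength $\delta>0$ may depend on $n$, and so may the sets of periods below.

A set $\cR$ of periods is called \emph{visible} if there are tests based on $S$ whose level tends to $0$ and whose minimal power over $\bigcup_{r\in\cR}\mathcal P_r(\delta)$ tends to $1$. It is called \emph{hidden} if, for all tests based on $S$, this minimal power is at most the level plus $o(1)$.

With a period $r\le n$ we associate the numbers
\[
K=\lfloor n/r\rfloor,\qquad \theta=n/r-K,\qquad N=r/d,\qquad \nu=d/\gcd(r,d).
\]
Thus we observe $K$ full cycles and a fraction $\theta$ of another one, and $m=(K+\theta)N$. For $\eta\ge0$ let
\[
h_{\theta,\eta}(s,t)=\frac{\sin^2\pi s}{(1-\theta)\sin^2\pi t+\theta\sin^2\pi(s+t)+\eta},\qquad
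\kappa_\eta(r)=\frac1d\sum_{j=0}^{d-1}h_{\theta,\eta}\Big(\frac{jr}d,\frac{jKr}d\Big),
\]
where $h_{\theta,0}(s,t)=0$ for $s\in\Z$. Clearly $\kappa_\eta(r)=0$ if $d\mid r$. Since the denominator is at most $1+\eta$, we have
\begin{equation}\label{half}
\kappa_\eta(r)\ge\frac1{2(1+\eta)}\qquad\text{if }d\nmid r.
\end{equation}

The first lemma shows that every periodogram ordinate suffers the same deficit $mV(p)$, and that periodicity limits the extent to which the column means can make up for it.

\begin{lemma}\label{lem}
\begin{itemize}
\item[(a)] For $1\le j\le d-1$ we have
\[
\E[I_S(\om_j)]=m\bar p(1-\bar p)+I_\mu(\om_j)-mV(p).
\]
\item[(b)] If $p$ has period $r\le n$ and $\eta>0$, then
\[
\frac1n\sum_{j=1}^{d-1}h_{\theta,\eta}\Big(\frac{jr}d,\frac{jKr}d\Big)I_\mu(\om_j)\le\frac{\max\{N,2/\eta\}}K\,V(p).
\]
\end{itemize}
\end{lemma}

This suggests the following statistic. Fix $\eta\in(0,1]$. Let $\mathcal W$ consist of the constant weights $w_j=1$ and of all weights $w_j=h_{\vartheta,\eta}(ja/d,jb/d)$ with $a,b\in\{1,\ldots,d\}$ and $\vartheta\in\{0,1/d,\ldots,1\}$. With $\bar Y=n^{-1}\sum_iS_i$ we set
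\[
T_w=\frac1n\sum_{j=1}^{d-1}w_j\big(I_S(\om_j)-m\bar Y(1-\bar Y)\big),\qquad T=\max_{w\in\mathcal W}|T_w|.
\]

\begin{theorem}\label{thmup}
There is a constant $C_\eta$ such that the test which rejects for $T>C_\eta\sqrt{\log d/d}$ has level at most $1/d$. If $\eps>0$ is fixed and
\begin{equation}\label{strong}
d\delta^2/\log d\longrightarrow\infty,
\end{equation}
then its power tends to $1$, uniformly over $p\in\mathcal P_r(\delta)$ and over all $r$ with $r=d$ or $r^2\le(1-\eps)\kappa_\eta(r)nd$.
\end{theorem}

By \eqref{half}, this includes periods coprime to $d$ and periods far longer than $d$, however slowly $d$ grows. For the converse we assume that the signal is weak in the sense that
\begin{equation}\label{weak}
d\delta^2(\log d)^2/m\longrightarrow0\qquad\text{and}\qquad d\delta^4(\log d)^8\longrightarrow0.
\end{equation}
Conditions \eqref{strong} and \eqref{weak} are compatible whenever $m\gg(\log d)^3$.

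\begin{theorem}\label{thmlow}
Assume \eqref{weak} and fix $\eps>0$. A single period $r=r_n$ is hidden in each of the following cases:
\begin{itemize}
\item[(a)] $d\mid r$ and $2d\le r\le n$;
\item[(b)] $d\nmid r$, $\theta\in[\eps,1-\eps]$ and $(1+\eps)\kappa_0(r)nd\le r^2\le nd/\eps$.
\end{itemize}
\end{theorem}

The thresholds in the two theorems match. Indeed, $|\sin\pi s|\le|\sin\pi t|+|\sin\pi(s+t)|$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{hbound}
h_{\theta,0}\le\frac1{\theta(1-\theta)}.
\end{equation}
For $\theta\in[\eps,1-\eps]$ it follows that $h_{\theta,\eta}\to h_{\theta,0}$ as $\eta\to0$, uniformly away from $s\in\Z$. At most a proportion $2\rho$ of the points $jr/d$ have a distance in $(0,\rho]$ from $\Z$, so $\kappa_\eta(r)\to\kappa_0(r)$ uniformly as well.

It remains to find the first period at which the threshold is crossed. Let
\[
\cR(R)=\{r\in\Z: 2\le r\le R\}\setminus\{2d,3d,\ldots\},
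\]
and for $\nu\ge2$ define
\[
g_\nu(\theta)=\frac1\nu\sum_{j=1}^{\nu-1}\frac1{1-\theta+4\theta\cos^2(\pi j/\nu)},\qquad c_\nu=\inf_{0<\theta<1}g_\nu(\theta).
\]
For example, $c_2=1/2$, $c_3=2/3$ and $c_5=\frac25(1+2/\sqrt5)$. We will see that $c_\nu$ increases to $\sqrt3/2$ along the odd numbers. The following theorem is our main result.

\begin{theorem}\label{thmmain}
Assume \eqref{strong} and \eqref{weak}, fix $\eps\in(0,1)$, and let $q$ be the least prime factor of $d$.
\begin{itemize}
\item[(a)] $\cR\big((1-\eps)\sqrt{c_qnd}\big)$ is visible and $\cR\big((1+\eps)\sqrt{4nd/\pi}\big)$ is hidden.
\item[(b)] If $q\ll\sqrt m$, then $\cR\big((1+\eps)\sqrt{c_qnd}\big)$ is hidden.
\item[(c)] If $q\gg\sqrt m$, then $\cR\big((1-\eps)\sqrt{4nd/\pi}\big)$ is visible.
\end{itemize}
Visibility is achieved by the test of Theorem \ref{thmup} with $\eta=\eta(\eps)$ and does not require \eqref{weak}.
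\end{theorem}

We call $R$ the \emph{reach} of the fold if $\cR((1-\eps)R)$ is visible and $\cR((1+\eps)R)$ is hidden for every $\eps\in(0,1)$. The next statement is an immediate consequence.

\begin{corollary}\label{cor}
Under \eqref{strong} and \eqref{weak} the reach is
\[
\sqrt{nd}\times
\begin{cases}
1/\sqrt2\approx0.707&\text{if $d$ is even},\\
(3/4)^{1/4}\approx0.931&\text{if $d$ is prime and $d\ll n^{1/3}$},\\
2/\sqrt\pi\approx1.128&\text{if $d$ is prime and $d\gg n^{1/3}$}.
\end{cases}
\]
\end{corollary}

Finally, condition \eqref{strong} gives the optimal separation rate, and strong signals extend the reach by at most a factor of order $\sqrt{\log d}$. Note that $V(p)<1/4$ always holds.

\begin{theorem}\label{thmopt}
\begin{itemize}
\item[(a)] Let $m\gg(\log d)^3$. For every $\eps>0$ there is a $c>0$ such that $\cR(\eps\sqrt{nd})$ is hidden if $d\delta^2\le c\log d$.
\item[(b)] Let $m\gg\log d$. Then $\cR(3\sqrt{nd\log d})$ is hidden for every fixed $\delta<1/4$.
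\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] The second condition in \eqref{weak} is used in full only for periods with $2\le\nu=O(\log d)$. For all others, $\delta(\log d)^2\to0$ suffices in its place. For prime $d\le\sqrt n$, Corollary \ref{cor} therefore holds in the whole range $\sqrt{\log d/d}\ll\delta\ll(\log d)^{-2}$.
\item[(b)] Nothing changes if $r$ has to be the minimal period. This can be arranged by an arbitrarily small perturbation of the alternatives which we construct.
\item[(c)] The reach is a worst case criterion. Periods dividing $d$ can be detected at much smaller strengths, so a $d$ with many divisors remains sensible if such periods are expected.
\item[(d)] We do not determine the exact constant if $q\asymp\sqrt m$, nor whether the factor $\sqrt{\log d}$ in Theorem \ref{thmopt}(b) is needed.
\end{itemize}
\end{remark}

\section{Finite sample properties}\label{sec:fin}

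The constant $C_\eta$ is not needed in practice. Under the null and given $\sum_iS_i$, the vector $S$ is multivariate hypergeometric, so $T$ can be calibrated exactly.

We report no simulations, but the size of the variance deficit can be computed. For $d\nmid2r$ consider
\[
Q_r=\frac1{2n}\sum_{i=1}^d(S_{i+r}-S_i)^2=\frac2n\sum_{j=1}^{d-1}\sin^2(\pi jr/d)\,I_S(\om_j).
\]
For $p\equiv1/2$ it has mean $1/4$ and variance $(3-2/m)/(16d)$. If $p$ has period $r$, then Lemma \ref{lem} with $\eta=2/N$ yields
\[
\E[Q_r]\le\bar p(1-\bar p)-\Big(1-\frac{2(N+2)}K\Big)V(p).
\]

Take the sinusoidal alternative with $r=7$, $n=1200$ and $d=60$ in Table 5 of \cite{sv}. Their test rejects it with frequency $0.0513$ at the level $0.05$. Here $\bar p=1/2$ and $V(p)=0.0686$, so the mean of $Q_7$ drops by more than $0.066$. This amounts to $1.2$ null standard deviations for $d=60$ and to more than $2.5$ for $d=240$, although $7$ is coprime to both.

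\section{Proofs}\label{sec:proof}

The letters $c$ and $C$ denote positive constants which may depend on fixed parameters such as $\eps$. We use the Hanson--Wright inequality (Theorem 1.1 in \citealp{rv}) in the following form. If $X$ has independent centred coordinates with $\E e^{tX_i}\le e^{t^2/2}$ for all $t$, and $M$ is positive semidefinite with operator norm $\|M\|$, then
\begin{equation}\label{hw}
\P\big(|X^\top MX-\E X^\top MX|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|\tr M},\frac t{\|M\|}\Big\}\Big).
\end{equation}

\subsection{Proof of Lemma \ref{lem}}

Part (a) follows from the independence of the $S_i$ and from
\[
\sum_i\Var(S_i)=\sum_\ell p_\ell(1-p_\ell)=n\big(\bar p(1-\bar p)-V(p)\big).
\]

For (b) we divide one period into the $2d$ \emph{cells}
\[
\mathcal A_i=\{1\le\ell\le\theta r:\ell\equiv i\bmod d\},\qquad\mathcal B_i=\{\theta r<\ell\le r:\ell\equiv i\bmod d\}.
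\]
Their sizes differ by at most $1$ from $\theta N$ and $(1-\theta)N$, respectively. An $r$-periodic sequence with cell sums $A_i$ and $B_i$ has the $i$th column sum
\begin{equation}\label{col}
\sum_{k=0}^KA_{i-kr}+\sum_{k=0}^{K-1}B_{i-kr}.
\end{equation}
Applied to $p_\ell-\bar p$, this gives $\hat\mu=D_{K+1}\hat A+D_K\hat B$ with $D_k(\om)=\sum_{l=0}^{k-1}e^{-\ii lr\om}$.

Let $s=jr/d$, $t=Ks$, $a=\theta N+1$ and $b=(1-\theta)N+1$. Since $|D_k(\om_j)\sin\pi s|=|\sin\pi ks|$, the Cauchy--Schwarz inequality shows that
\[
\sin^2(\pi s)I_\mu(\om_j)\le\big(a\sin^2\pi(s+t)+b\sin^2\pi t\big)\Big(\frac{I_A(\om_j)}a+\frac{I_B(\om_j)}b\Big).
\]
The first factor is at most $\max\{N,2/\eta\}$ times the denominator of $h_{\theta,\eta}(s,t)$. By Parseval's identity and Cauchy--Schwarz in each cell, the sum of the second factor over $j$ is at most $\sum_{\ell\le r}(p_\ell-\bar p)^2\le nV(p)/K$. \qed

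\subsection{Proof of Theorem \ref{thmup}}

For $w\in\mathcal W$ let $M$ be the circulant matrix with eigenvalues $0,w_1,\ldots,w_{d-1}$. It is real and symmetric because $w_j=w_{d-j}$, and $\|M\|\le1/\eta$. Put $\bar w=d^{-1}\tr M$, $b_w=\mu^\top M\mu/n$ and $X=(S-\E S)/\sqrt m$. By Lemma \ref{lem}(a),
\begin{align*}
T_w-b_w+\bar wV(p)={}&\frac{X^\top MX-\E X^\top MX}d+\frac{2\sqrt m}n\mu^\top MX\\
&+\bar w\big(\bar p(1-\bar p)-\bar Y(1-\bar Y)\big).
\end{align*}
We apply \eqref{hw} to the first term and Hoeffding's inequality to the other two, using $\|M\mu\|^2\le nb_w/\eta$. Since $|\mathcal W|\le2d^3$, there is a $C_\eta$ such that, with probability at least $1-1/d$,
\begin{equation}\label{conc}
|T_w-b_w+\bar wV(p)|\le\tau(1+\sqrt{b_w})\quad\text{for all }w\in\mathcal W,\qquad\tau=C_\eta\sqrt{\log d/d}.
\end{equation}
Under the null $b_w=V(p)=0$, which proves the claim on the level. Under the alternative $\tau=o(V(p))$ by \eqref{strong}.

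If $r=d$, the constant weights have $b_w=mV(p)$. Then \eqref{conc} gives $T_w\ge(m/2-1)V(p)-\tau-\tau^2/2$, which eventually exceeds $\tau$.

Now let $r^2\le(1-\eps)\kappa_\eta(r)nd$. Then $d\nmid r$, so $1/4\le\kappa_\eta(r)\le1/\eta$ and $K\ge\sqrt{\eta m}-1$. Choose $w$ with $a\equiv r$, $b\equiv Kr$ and $|\vartheta-\theta|\le1/d$. These weights agree with those in Lemma \ref{lem}(b) up to a factor $1+O(1/(\eta d))$. As $N/K\sim r^2/(nd)$, we obtain uniformly
\[
b_w-\bar wV(p)\le\Big(\frac{r^2}{nd}-\kappa_\eta(r)+o(1)\Big)V(p)\le-\Big(\frac\eps4-o(1)\Big)V(p).
\]
In particular $b_w$ is bounded, and \eqref{conc} gives $T_w<-\tau$ eventually. \qed

\subsection{Proof of Theorem \ref{thmlow}}\label{sec:low}

Let $\P_0$ be the law of $S$ for $p\equiv1/2$. By Le Cam's mixture argument, it suffices to construct a random $r$-periodic $p$ such that $V(p)>\delta$ with probability tending to $1$, while the unconditional law of $S$ is within $o(1)$ of $\P_0$ in total variation.

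We begin with a single column. For $x\in(-1,1)^m$ let $P_x$ be the law of a sum of independent Bernoulli variables with parameters $(1+x_k)/2$, and let $L_x=dP_x/dP_0$. Let $\sigma_k$ be the $k$th elementary symmetric polynomial, and code the outcomes as signs $e\in\{-1,1\}^m$. Conditioning the density $\prod_k(1+x_ke_k)$ on $\sum_ke_k$ gives the Krawtchouk expansion
\[
L_x=\sum_{k=0}^ma_k(x)\phi_k,\qquad a_k(x)=\binom mk^{-1/2}\sigma_k(x),\qquad\phi_k=a_k(e).
\]
The $\phi_k$ are functions of the sum and are orthonormal under $P_0$. Bonami's inequality (Theorem 9.21 in \citealp{odonnell}) gives
\begin{equation}\label{bonami}
\|\phi_k\|_t\le(t-1)^{k/2},\qquad t\ge2,
\end{equation}
for the norms in $L^t(P_0)$.

Call $x$ \emph{$\beta$-small} if $\max_kx_k^2\le\beta$ and $(\sum_kx_k)^2\le m\beta$. The use of the expansion together with Cauchy's estimate follows \cite{roos}. Bounds like part (a) below are known, see Lemma 36 in \cite{derksen}; we include the short proof because (b) builds on it.

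\begin{lemma}\label{lemk}
Let $x$ and $y$ be $\beta$-small.
\begin{itemize}
\item[(a)] $|a_k(x)|\le(e^3\beta)^{k/2}$ for all $k$.
\item[(b)] Let $\sum_kx_k=\sum_ky_k$ and $\Delta=\big|\|x\|^2-\|y\|^2\big|$. If $\beta\log d$ is below a certain absolute constant, then
\[
\big\|\sqrt{L_x}-\sqrt{L_y}\big\|_2^2\le C\Big(\frac{\Delta^2}{m^2}+\frac{\beta^2}m\Big)+d^{-4}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_x(z)=\prod_l(1+x_lz)=\sum_k\sigma_k(x)z^k$ and $\rho_k=\sqrt{k/(m\beta)}$ for $1\le k\le m$. The inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives $|f_x(z)|\le e^{3k/2}$ for $|z|\le\rho_k$. Cauchy's estimate and $\binom mk\ge(m/k)^k$ prove (a).

On the circle $|z|=\rho_k/2$ we have $|x_lz|,|y_lz|\le\frac12\sqrt{k/m}\le\frac12$. We use $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, as well as $|e^u-e^v|\le|u-v|\max\{|e^u|,|e^v|\}$, and obtain
\[
|f_x(z)-f_y(z)|\le\Big(\frac{k\Delta}{m\beta}+\frac{k^{3/2}}{\sqrt m}\Big)e^{3k/2}.
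\]
Hence $|a_k(x)-a_k(y)|\le(C\beta)^{k/2}(\Delta/(m\beta)+m^{-1/2})$. The coefficients agree for $k\le1$, so
\[
\|L_x-L_y\|_2^2\le C(\Delta^2/m^2+\beta^2/m).
\]
For $t=4\log d$, part (a) and \eqref{bonami} give $\|L_y-1\|_t\le1/(2e)$, so that $P_0(L_y<1/2)\le d^{-4}$. Now $(\sqrt{L_x}-\sqrt{L_y})^2$ is at most $2(L_x-L_y)^2$ if $L_y\ge1/2$, and it is always at most $|L_x-L_y|$. Its expectation is therefore bounded by $2\|L_x-L_y\|_2^2+d^{-2}\|L_x-L_y\|_2$, which proves (b).
\end{proof}

From now on we write $p_\ell=(1+x_\ell)/2$, denote the $i$th column of $x$ by $x^i$, and set $\gamma=8\delta$. By \eqref{weak} we have $\gamma(\log d)^2\to0$.

\medskip\noindent
\emph{Step 1: A comparison.}
Let $\xi^1,\ldots,\xi^d$ be independent and uniform on $\{-1,1\}^m$, and put
\[
y^i=\sqrt\gamma\,\xi^i,\qquad\zeta_i=m^{-1/2}\sum_k\xi^i_k.
\]
The random sequence with columns $y^i$ need not be periodic, but it gives $S$ exactly the law $\P_0$. We look for a periodic $x$, depending on the $\xi^i$, such that with probability tending to $1$ and for all $i$
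\begin{equation}\label{match}
\sum_kx^i_k=\sqrt{m\gamma}\,\zeta_i,\qquad\big|\|x^i\|^2-m\gamma\big|\le C\gamma\sqrt m\log d,\qquad\max_\ell x_\ell^2\le C\gamma\log d.
\end{equation}
On the exceptional event we set $x=0$.

Hoeffding's inequality gives $\max_i\zeta_i^2\le4\log d$ with probability tending to $1$. Then Lemma \ref{lemk}(b) applies to each pair $x^i,y^i$ with $\beta=C\gamma\log d$. The squared Hellinger distance is subadditive over products. Hence the squared total variation distance between $\bigotimes_iP_{x^i}$ and $\bigotimes_iP_{y^i}$ is at most
\[
Cd\gamma^2(\log d)^2/m+d^{-3}\longrightarrow0.
\]
Averaging over the $\xi^i$ shows that the law of $S$ is within $o(1)$ of $\P_0$.

In all constructions below we will have $\sum_{\ell\le n}x_\ell^2\ge(1-o_\P(1))n\gamma$, and the mean of $x$ will be $\sqrt{\gamma/m}\,d^{-1}\sum_i\zeta_i=o_\P(\sqrt\gamma)$. Thus $V(p)\ge(2-o_\P(1))\delta$, as required.

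\medskip\noindent
\emph{Step 2: Multiples of $d$.}
In case (a), $N$ is an integer with $2\le N\le m$, and $x$ has period $r$ if every column has period $N$. Split $\{1,\ldots,m\}$ according to whether the residue modulo $N$ lies in $\{1,\ldots,\lfloor N/2\rfloor\}$. Both parts have at least $m/6$ elements. So there is a vector $v$, constant on each part, with $\sum_kv_k=0$, $\|v\|^2=m$ and $\max_kv_k^2\le5$. The columns
\[
x^i_k=\sqrt{\gamma/m}\,\zeta_i+\sqrt{\gamma(1-\zeta_i^2/m)}\,v_k
\]
satisfy \eqref{match} with $\|x^i\|^2=m\gamma$. This proves (a).

\medskip\noindent
\emph{Step 3: The cost of prescribed column sums.}
In case (b), \eqref{half} shows that $N\asymp K\asymp\sqrt m$. Let
\[
\lambda_j=\theta|D_{K+1}(\om_j)|^2+(1-\theta)|D_K(\om_j)|^2.
\]
If $d\nmid jr$, then $1/\lambda_j=h_{\theta,0}(jr/d,jKr/d)$, and otherwise $1/\lambda_j\le K^{-2}$. By \eqref{hbound}, all $1/\lambda_j$ are bounded. For $\zeta\in\R^d$ define real vectors $A$ and $B$ by
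\begin{equation}\label{AB}
\hat A(\om_j)=\sqrt{m\gamma}\,\frac{\theta\,\overline{D_{K+1}(\om_j)}}{\lambda_j}\hat\zeta(\om_j),\qquad
\hat B(\om_j)=\sqrt{m\gamma}\,\frac{(1-\theta)\overline{D_K(\om_j)}}{\lambda_j}\hat\zeta(\om_j).
\end{equation}
By \eqref{col}, these cell sums produce the column sums $\sqrt{m\gamma}\,\zeta_i$. We define the costs
\[
F_i^A=\frac{A_i^2}{\theta N-1},\qquad F_i^B=\frac{B_i^2}{(1-\theta)N-1},\qquad F_i=F_i^A+F_i^B.
\]

For any $U_i^A\ge F_i^A$ we can fill the cell $\mathcal A_i$ with numbers $x_\ell$ whose sum is $A_i$, whose sum of squares is $U_i^A$, and which satisfy $x_\ell^2\le CU_i^A/N$. To do so, add to the constant $A_i/|\mathcal A_i|$ a multiple of the alternating vector $(1,-1,1,-1,\ldots)$, with last entry $0$ if the size is odd. The same holds for $\mathcal B_i$. It remains to choose $U_i^A$ and $U_i^B$. By \eqref{col} they determine
\begin{equation}\label{energy}
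\|x^i\|^2=\sum_{k=0}^KU^A_{i-kr}+\sum_{k=0}^{K-1}U^B_{i-kr}.
\end{equation}

The $F_i$ are positive semidefinite quadratic forms in $\zeta$ and are translates of one another. By Parseval's identity,
\begin{equation}\label{cost}
\sum_iF_i(\zeta)=(1+o(1))\frac{m\gamma}N\sum_{j=0}^{d-1}\frac{I_\zeta(\om_j)}{\lambda_j}\le CN\gamma\|\zeta\|^2.
\end{equation}
The assumption in (b) reads $N^2\ge(1+\eps)\kappa_0(r)m$, and necessarily $\eps\le1/2$. If the $\zeta_i$ are independent with mean $0$ and variance $1$, it follows that eventually
\begin{equation}\label{slack}
\E[F_i]=(1+o(1))\frac{m\gamma}N\kappa_0(r)\le(1-\eps/2)N\gamma.
\end{equation}

The map $i\mapsto i+r$ splits the columns into cyclic orbits of length $\nu$. Let $\Lambda=\lceil C_1\log d\rceil$ for a large constant $C_1$. We treat $\nu\ge\Lambda$ and $\nu<\Lambda$ separately.

\medskip\noindent
\emph{Step 4: Long orbits.}
Let $\nu\ge\Lambda$ and take $\zeta$ from Step 1. Cut each orbit into runs $J$ of consecutive elements with $\Lambda\le|J|\le2\Lambda$. We can write $\sum_{i\in J}F_i=N\gamma\,\zeta^\top M_J\zeta$, where $\|M_J\|\le C$ by \eqref{cost} and $\tr M_J\le(1-\eps/2)|J|$ by \eqref{slack}. For large $C_1$, \eqref{hw} gives
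\[
\P\Big(\sum_{i\in J}F_i>|J|N\gamma\Big)\le2e^{-c\Lambda}\le2d^{-2}.
\]
With probability tending to $1$ we can therefore choose $U_i^A\ge F_i^A$ and $U_i^B\ge F_i^B$ such that
\[
\sum_{i\in J}(U_i^A+U_i^B)=|J|N\gamma\qquad\text{for every run }J.
\]
Then $x_\ell^2\le C\Lambda\gamma$, and the sum of squares over one period is exactly $r\gamma$. The indices in \eqref{energy} pass through complete runs, apart from at most two pieces at the ends. Hence
\[
\|x^i\|^2=KN\gamma+O(\Lambda N\gamma)=m\gamma+O(\gamma\sqrt m\log d).
\]
So \eqref{match} holds, and Step 1 concludes this case.

\medskip\noindent
\emph{Step 5: Short orbits.}
If $\nu<\Lambda$, the costs need not concentrate, and we match moments instead. Let the $\zeta_i$ now be independent random signs. The multipliers in \eqref{AB} are functions of $e^{\ii r\om_j}$, so they act as polynomials in the shift by $r$. Hence $A_i$ and $B_i$ depend only on the signs in the orbit of $i$. By \eqref{cost}, the total cost of an orbit is at most $C\nu N\gamma$.

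Put $U_i^A=F_i^A$ and $U_i^B=F_i^B+u$, where the constant $u$ solves
\[
(K+1)\E[F_i^A]+K(\E[F_i^B]+u)=m\gamma.
\]
By \eqref{slack}, $0\le u\le2N\gamma$ eventually. When filling the cells, we multiply the alternating vectors by one further independent sign per orbit. Then the restrictions of $x$ to different orbits are independent and symmetrically distributed. All columns are $\beta$-small with $\beta=C\gamma\log d$, and $\E\|x^i\|^2=m\gamma$. Each of the $d/\nu\to\infty$ orbits contributes at most $C\nu m\gamma$ to $\sum_{\ell\le n}x_\ell^2$, so this sum is $(1+o_\P(1))n\gamma$.

The column sums in one orbit have the likelihood ratio
\[
\sum_{\mathbf k}\E\Big[\prod_ia_{k_i}(x^i)\Big]\prod_i\phi_{k_i}(S_i),
\]
where $\mathbf k$ runs over multi-indices of length $\nu$. Coefficients with odd $|\mathbf k|=\sum_ik_i$ vanish by symmetry. Those with $|\mathbf k|=2$ vanish because $\E[\zeta_i\zeta_{i'}]=0$ for $i\ne i'$ and $2\E[\sigma_2(x^i)]=m\gamma-\E\|x^i\|^2=0$. By Lemma \ref{lemk}(a), the $\chi^2$-divergence of the orbit from its null law is at most
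\[
\sum_{k\ge4}(\nu e^3\beta)^k\le C\gamma^4(\log d)^8.
\]
The $\chi^2$-divergence of the law of $S$ from $\P_0$ is thus at most $\exp(Cd\gamma^4(\log d)^8)-1$, which tends to $0$ by \eqref{weak}. \qed

\subsection{Proof of Theorem \ref{thmmain}}\label{sec:arith}

We repeatedly pass to subsequences. We also use the following form of Dini's theorem: if continuous functions on $[0,1]$ increase pointwise to a possibly infinite limit, then their minima converge to the infimum of the limit. Note that
\begin{equation}\label{kappanu}
\kappa_\eta(r)=\frac1\nu\sum_{j=0}^{\nu-1}h_{\theta,\eta}(j/\nu,jK/\nu).
\end{equation}
In particular $\kappa_0(r)=g_\nu(\theta)$ if $K\equiv1\bmod\nu$.

\medskip\noindent
\emph{Step 1: The constants $c_\nu$.}
For $\theta<1$ let $\Gamma=\sqrt{(1-\theta)(1+3\theta)}$ and $\rho=2\theta/(1+\theta+\Gamma)\in[0,1)$. The Poisson kernel expansion
\[
\frac1{1+\theta+2\theta\cos t}=\frac1\Gamma\sum_{k\in\Z}(-\rho)^{|k|}e^{\ii kt}
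\]
gives, for odd $\nu$,
\[
g_\nu(\theta)=\frac1\Gamma\,\frac{1-\rho^\nu}{1+\rho^\nu}-\frac1{\nu(1+3\theta)}.
\]
For odd $\nu$ the function $g_\nu$ is continuous on $[0,1]$, and $g_\nu(1)\ge\nu/\pi^2$. Hence $g_\nu$ increases to $1/\Gamma$ along the odd numbers. The minimum of $1/\Gamma$ is $\sqrt3/2$, attained at $\theta=1/3$, so $c_\nu$ increases to $\sqrt3/2$.

\medskip\noindent
\emph{Step 2: Visibility in (a).}
By Theorem \ref{thmup} it suffices to show, for small $\eta$ and an absolute constant $C$, that
\begin{equation}\label{cq}
\kappa_\eta(r)\ge c_q-C\eta^{1/4}\qquad\text{whenever }d\nmid r.
\end{equation}
For $q=2$ this follows from \eqref{half}. Otherwise $\nu$ is odd and $\nu\ge q$, so $c_q\le c_\nu<1$. Write $\alpha_j=\sin^2(\pi j/\nu)$, and let $\alpha_j/\beta_j$ be the $j$th term of \eqref{kappanu}, with $\beta_j$ its denominator.

If $k\not\equiv0,\pm1\bmod\nu$, the average of $\alpha_j\sin^2(\pi jk/\nu)$ over $j$ is $1/4$. For $K\not\equiv-2,-1,0,1$ the average of $\alpha_j\beta_j$ is therefore $1/4+\eta/2$. The average of $\alpha_j$ is $1/2$, so Cauchy--Schwarz gives $\kappa_\eta(r)\ge1/(1+2\eta)$.

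The sum \eqref{kappanu} is invariant under $(K,\theta)\mapsto(-K-1,1-\theta)$, so only $K\equiv0$ and $K\equiv1$ remain. Put $l_j(\vartheta)=1-\vartheta+4\vartheta\cos^2(\pi j/\nu)$. Then $\beta_j\le\alpha_jl_j(\vartheta)+\eta$, with $\vartheta=0$ and $\vartheta=\theta$, respectively. If $\alpha_j\ge\sqrt\eta$, we get
\[
\frac{\alpha_j}{\beta_j}\ge\frac1{l_j(\vartheta)+\sqrt\eta}=\frac1{(1+\sqrt\eta)\,l_j(\vartheta')},\qquad\vartheta'=\frac\vartheta{1+\sqrt\eta}.
\]
At most $\eta^{1/4}\nu$ indices $j\ne0$ have $\alpha_j<\sqrt\eta$, and for these $l_j(\vartheta')\ge1$. Hence $\kappa_\eta(r)\ge(c_\nu-\eta^{1/4})/(1+\sqrt\eta)$, and \eqref{cq} follows.

\medskip\noindent
\emph{Step 3: Equidistribution and part (c).}
Call a sequence of pairs $(\nu,K)$ \emph{generic} if, for each fixed $(a,b)\in\Z^2\setminus\{0\}$, eventually $\nu\nmid a+bK$. By Weyl's criterion the points $(j/\nu,jK/\nu)$ then become uniformly distributed on the torus. If also $\theta\to\theta_0$, we obtain
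\begin{equation}\label{equi}
\kappa_\eta(r)\longrightarrow\int_0^1\!\!\int_0^1h_{\theta_0,\eta}(s,t)\,dt\,ds
\end{equation}
for $\eta>0$. This also holds for $\eta=0$ and $\theta_0\in(0,1)$, because $h_{\theta_0,0}$ is then bounded and continuous off the origin, and $h_{\theta,0}=(1+o(1))h_{\theta_0,0}$ uniformly.

The denominator of $h_{\theta,0}$ equals $\frac12(1-\operatorname{Re}(ze^{2\pi\ii t}))$ with $z=1-\theta+\theta e^{2\pi\ii s}$, and $1-|z|^2=4\theta(1-\theta)\sin^2\pi s$. Therefore
\begin{equation}\label{integral}
\int_0^1h_{\theta,0}(s,t)\,dt=\frac{|\sin\pi s|}{\sqrt{\theta(1-\theta)}},\qquad
\iint h_{\theta,0}=\frac2{\pi\sqrt{\theta(1-\theta)}}\ge\frac4\pi,
\end{equation}
with equality at $\theta=1/2$.

Let $q\gg\sqrt m$. Periods $r\le\frac12\sqrt{nd}$ are covered by Step 2. If $d\nmid r$ and $\frac12\sqrt{nd}\le r\le2\sqrt{nd}$, then $K\to\infty$ and $K\ll q\le\nu$, so every such sequence is generic. The lower limit of the smallest $\kappa_\eta(r)$ in this range is thus at least $\min_\theta\iint h_{\theta,\eta}$. By Dini's theorem and \eqref{integral}, this minimum tends to $4/\pi$ as $\eta\to0$. Theorem \ref{thmup} now proves (c).

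\medskip\noindent
\emph{Step 4: Two ways of choosing parameters.}
\begin{itemize}
\item[(P1)] Let $\nu\mid d$, $\nu\to\infty$, let $K\asymp\sqrt m$ be an integer, and fix $\theta_0\in(0,1)$. Then eventually there are at least $\sqrt\nu$ periods $r$, distinct modulo $d$, with $d/\gcd(r,d)=\nu$ and $|n/r-K-\theta_0|\le\nu^{-1/4}$.
\item[(P2)] From any intervals of integers whose lengths tend to infinity we can choose $K$ such that $(d,K)$ is generic.
\end{itemize}
For (P1) take $r=kd/\nu$ with $k$ coprime to $\nu$. The condition on $n/r=m\nu/k$ describes an interval of length $\ell\asymp\nu^{3/4}$ for $k$. Suppose that $\nu$ has $f$ distinct prime factors. By inclusion and exclusion the interval contains at least $\ell2^{-f}-2^f$ integers coprime to $\nu$, and $2^f=\nu^{o(1)}$.

For (P2) note that, for fixed $b\ne0$, solutions of $a+bK\equiv0\bmod d$ are at least $d/|b|$ apart. For $b=0$ there are eventually none. Finitely many pairs $(a,b)$ thus exclude a vanishing proportion of the interval, and a diagonal argument concludes.

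\medskip\noindent
\emph{Step 5: Hidden periods.}
Let $c^*=4/\pi$ in (a) and $c^*=c_q$ in (b), and set
\[
\mathcal I=\big[(1+\eps/2)\sqrt{c^*nd},\,(1+\eps)\sqrt{c^*nd}\big].
\]
By Theorem \ref{thmlow}(b) it suffices to find $r\in\mathcal I$ with $d\nmid r$, with $\theta$ bounded away from $0$ and $1$, and with $\kappa_0(r)\le(1+\eps/2)c^*$. The integers $K$ for which both $n/K$ and $n/(K+1)$ lie in $\mathcal I$ form an interval $\mathcal K$ of length $\asymp\sqrt m$.

For (a), choose $K\in\mathcal K$ by (P2), and then $r$ by (P1) with $\nu=d$ and $\theta_0=1/2$. By \eqref{equi} and \eqref{integral}, $\kappa_0(r)\to4/\pi$.

For (b), suppose first that $q\to\infty$. As $q\ll\sqrt m$, some $K\in\mathcal K$ satisfies $K\equiv1\bmod q$. We use (P1) with $\nu=q$ and $\theta_0=1/3$. By Step 1, $\kappa_0(r)=g_q(\theta)\le\sqrt3/2+o(1)=c_q+o(1)$.

Finally let $q$ be constant. Choose a non-degenerate closed interval $\Theta\subset(0,1)$ on which $g_q\le(1+\eps/2)c_q$. Consider the periods $r=(1+qt)d/q$ in $\mathcal I$. They have $\nu=q$, and the integer $t\asymp\sqrt m$ runs over an interval of length $\asymp\sqrt m$. We have $K\equiv1\bmod q$ and $\theta\in\Theta$ precisely if
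\[
\frac m{1+qt}\in\frac{1+\Theta}q+\Z.
\]
Van der Corput's estimate (Theorem 2.2 in \citealp{gk}) states that $\sum_te^{2\pi\ii f(t)}=O(\ell\lambda^{1/2}+\lambda^{-1/2})$ if $|f''|\asymp\lambda$ on an interval of length $\ell\ge1$. For $f(t)=km/(1+qt)$ with a fixed integer $k\ne0$ we have $\lambda=m^{-1/2}$, so the sum is $O(m^{1/4})=o(\sqrt m)$. By Weyl's criterion the numbers $m/(1+qt)$ become uniformly distributed modulo $1$, and a suitable $t$ exists. \qed

\subsection{Proof of Theorem \ref{thmopt}}

\emph{Part (a).}
We may assume $d\delta^2=c\log d$, so that \eqref{weak} holds. By (P2), choose $K\in[\sqrt m/\eps,2\sqrt m/\eps]$ with $(d,K)$ generic. Let $\mathcal S\subset\cR(\eps\sqrt{nd})$ be the set of periods given by (P1) with $\nu=d$ and $\theta_0=1/2$.

For $r\in\mathcal S$ we modify the construction in Section \ref{sec:low}. Cut the single orbit $r,2r,\ldots,dr$ into groups $g$ of $G$ consecutive elements, the last one possibly shorter. Here $G$ is a large constant. We use the same sign vector $\xi^i$ for all columns of a group and independent vectors for different groups. Let $\mathbb Q_r$ be the law of $S$ generated by the columns $y^i=\sqrt\gamma\,\xi^i$.

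Now $\E[F_i]=\sum_gF_i(\mathbf 1_g)$. By equidistribution and \eqref{integral}, a full group satisfies
\[
\sum_j\frac{I_{\mathbf 1_g}(\om_j)}{\lambda_j}=\frac1d\sum_j\frac{|D_G(\om_j)|^2}{\lambda_j}\longrightarrow2\int_0^1\frac{\sin^2\pi Gs}{\sin\pi s}\,ds=O(\log G),
\]
uniformly in $r\in\mathcal S$. So \eqref{cost} gives $\sum_iF_i(\mathbf 1_g)\le CN\gamma\log G$ for a full group, and the bound $CN\gamma G$ for the short one. The full groups are translates which start at least $G$ steps apart. Each offset between an element of a run $J$ and the start of a full group therefore occurs at most $|J|/G+1$ times. With $C$ independent of $G$ we get
\[
\E\sum_{i\in J}F_i\le CN\gamma\Big(|J|\frac{\log G}G+G\Big)\le\frac12|J|N\gamma
\]
for large $G$ and $d$. This replaces \eqref{slack}. Step 4 of Section \ref{sec:low} then applies to the independent group variables, with the bound on $\|M_J\|$ multiplied by $G$. Together with the comparison in Step 1 there, it gives a mixture over $\mathcal P_r(\delta)$ within $o(1)$ of $\mathbb Q_r$, uniformly in $r$.

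It remains to show that the average of the $\mathbb Q_r$ is close to $\P_0$. We have $d\mathbb Q_r/d\P_0=\prod_g(1+\psi_g)$, where
\[
\psi_g=\sum_{\mathbf k\ne0}\gamma^{|\mathbf k|/2}\,\E\Big[\prod_{i\in g}a_{k_i}(\xi^1)\Big]\prod_{i\in g}\phi_{k_i}(S_i).
\]
Terms with only one non-zero $k_i$ vanish, so $\E_0[\psi_g\mid S_i]=0$ for each $i$. By H\"older's inequality and \eqref{bonami}, the other coefficients are at most $(G\gamma)^{|\mathbf k|/2}$ in modulus. Hence $\|\psi_g\|_2\le C\gamma$, where $C$ now depends on $G$.

For $r,r'\in\mathcal S$ form the bipartite graph in which a group for $r$ and a group for $r'$ are adjacent if they intersect. We expand the product of the two densities. Expectations factorise over connected components, so
\[
\E_0\Big[\frac{d\mathbb Q_r}{d\P_0}\frac{d\mathbb Q_{r'}}{d\P_0}\Big]\le\exp\Big(\sum_{\mathcal C}\Big|\E_0\prod_{g\in\mathcal C}\psi_g\Big|\Big),
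\]
where $\mathcal C$ runs over the non-empty connected sets of vertices. All degrees are at most $G$, so at most $2dG^{2k}$ of these sets have size $k$. Each of them contributes at most $(C\gamma)^k$, by Cauchy--Schwarz and independence within each side of the graph. Singletons contribute nothing. The exponent is therefore at most $Cd\gamma^2$.

A pair of groups contributes nothing unless they share two columns. This requires $ar\equiv a'r'\bmod d$ with $0<|a|,|a'|<G$, which for given $r$ holds for at most $4G^3$ periods $r'\in\mathcal S$. For all other $r'$ the exponent is at most $Cd\gamma^3$. Since $|\mathcal S|\ge\sqrt d$, the second moment of the averaged density is at most
\[
\exp(Cd\gamma^3)+4G^3d^{-1/2}\exp(Cd\gamma^2).
\]
As $d\gamma^2=64c\log d$, this tends to $1$ if $c$ is small enough.

\medskip\noindent
\emph{Part (b).}
Let $K=\lceil\frac13\sqrt{m/\log d}\rceil$, and choose $r$ within distance $2$ of $n/(K+1/2)$ with $d\nmid r$. Then eventually $r\le3\sqrt{nd\log d}$ and $\lfloor n/r\rfloor=K$. Moreover $\theta\to1/2$, $N\sim3\sqrt{m\log d}$ and $K\ll N$.

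Let $Z_1,\ldots,Z_d$ be independent and binomial with parameters $m$ and $1/2$. By Hoeffding's inequality, $\max_i|Z_i-m/2|\le0.24N$ with probability tending to $1$. Put $t=\lfloor N/2\rfloor$ and
\[
A_{i-Kr}=Z_i-Kt,\qquad B_i=t-A_i.
\]
Since $Kt=m/2-N/4+o(N)$, all these integers then lie in $[0,0.495N]$, while the cells have size $(1/2+o(1))N$. So there is an $r$-periodic sequence $z_\ell\in\{0,1\}$ with these cell sums. By \eqref{col}, its column sums are the $Z_i$.

Fix $\rho\in(\sqrt\delta,1/2)$ and let $p_\ell=1/2+\rho(2z_\ell-1)$. Then $V(p)\to\rho^2>\delta$ in probability. The $i$th column contains $Z_i$ probabilities $1/2+\rho$ and $m-Z_i$ probabilities $1/2-\rho$, just as if they had been chosen by independent fair coin tosses. Up to the exceptional event, $S$ therefore has the law $\P_0$. \qed

\begin{thebibliography}{99}
\bibitem[Cai et al.(2016)]{cai} Cai, T.~T., Y.~C. Eldar and X. Li (2016). Global testing against sparse alternatives in time-frequency analysis. \emph{Ann. Statist.} 44, 1438--1466.
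\bibitem[Coakley(1991)]{coakley} Coakley (1991). Unpublished work, as described in Schmidtke and Vetter (2024).
\bibitem[Derksen et al.(2024)]{derksen} Derksen, H., P. Ivanov, C.~H. Lee and E. Viola (2024). Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.
\bibitem[Fisher(1929)]{fisher} Fisher, R.~A. (1929). Tests of significance in harmonic analysis. \emph{Proc. Roy. Soc. London Ser. A} 125, 54--59.
\bibitem[Graham and Kolesnik(1991)]{gk} Graham, S.~W. and G. Kolesnik (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press.
\bibitem[Hoeffding(1956)]{hoeffding} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.
\bibitem[Kania et al.(2025)]{kania} Kania, L., L. Wasserman and S. Balakrishnan (2025). Testing random effects for binomial data. arXiv:2504.13977.
\bibitem[Lafler and Kinman(1965)]{lafler} Lafler, J. and T.~D. Kinman (1965). An RR Lyrae star survey with the Lick 20-inch astrograph II. \emph{Astrophys. J. Suppl.} 11, 216--222.
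\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Roos(2000)]{roos} Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. \emph{Theory Probab. Appl.} 45, 258--272.
\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\bibitem[Schmidtke and Vetter(2024)]{sv} Schmidtke, F. and M. Vetter (2024). Testing for unspecified periodicities in binary time series. arXiv:2410.10203.
\bibitem[von Neumann(1941)]{neumann} von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. \emph{Ann. Math. Statist.} 12, 367--395.
\end{thebibliography}
\end{document}
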